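# Brave Induction with Few Rules: a complete procedure and exact complexity for function-free theories

Claude

*Autonomous unpublished manuscript*

**Abstract** Sakama and Inoue gave sound but incomplete procedures for brave induction, and showed that the existence of a propositional solution is NP-complete. This paper strengthens these results for function-free clausal theories and extended disjunctive programs, with ground facts as observations and without predicate invention. We give a terminating procedure that is sound and, up to subsumption, complete. It finds a solution with the fewest rules and needs no bound on their length. We then prove that deciding whether $k$ rules suffice is co2NEXPTIME-complete when arities are bounded by a constant of at least two, and co3NEXPTIME-complete when they are unbounded. This holds for brave and cautious induction and for every fixed $k\ge1$, even under Horn background knowledge. In the two cases, rules of doubly and triply exponential length are sufficient and sometimes necessary.

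**Keywords** brave induction · inductive logic programming · answer set programming · computational complexity

## 1 Introduction

### 1.1 Brave Induction

Induction seeks a hypothesis $H$ that accounts for an observation $O$ under background knowledge $B$. Sakama and Inoue (2009) call $H$ a solution of *brave induction* if $O$ holds in some minimal model of $B\wedge H$. They call it a solution of *cautious induction* if $B\wedge H$ is consistent and $O$ holds in all its minimal models. For logic programs, consistent answer sets take the place of minimal models.

*Example 1.1* Two patients have different diagnoses:

$$B=\{patient(a),\ patient(b)\},\qquad O=\{flu(a),\ cold(b)\}.$$

As in the opening example of Sakama and Inoue, one disjunctive clause is a brave solution:

$$flu(x)\vee cold(x)\leftarrow patient(x).\tag{1}$$

The set $O$ is a solution too, but it spends one clause on each observed fact.

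Sakama and Inoue compute hypotheses such as (1) by two procedures, BRAIN and BRAIN$^{not}$. They establish soundness (their Theorems 2.8 and 3.9) and point out that neither procedure is complete. They also prove that the existence of a propositional solution is NP-complete (their Theorems 4.1 and 4.3). That bound relies on hypotheses which list a model fact by fact. It does not tell us when an observation can be condensed into one rule, or into $k$ rules.

### 1.2 Bounded Hypotheses and Explicit Examples

Later work obtains completeness or exact complexity under other assumptions. ILASP is complete relative to a given finite set of rules (Law *et al.* 2014). For propositional tasks with such a set, brave existence is NP-complete and cautious existence is $\Sigma_2^P$-complete (Law *et al.* 2018). Rules of unbounded length have been studied when the examples are explicitly listed structures. There, fitting a single full tuple-generating dependency is coNEXPTIME-complete (Hosemann *et al.* 2025).

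Brave induction as originally defined makes neither assumption. A rule may be arbitrarily long, and the interpretations it has to eliminate are given only implicitly, as models of $B$.

### 1.3 Outline of the Paper

We settle this case for function-free languages, with hypotheses written in the language of $B$ and $O$. Section 2 gives a sound and complete procedure that minimizes the number of rules (Theorem 2.3). Section 3 contains the main result. The existence of a solution with at most $k$ rules is co2NEXPTIME-complete for every arity bound of at least two, and co3NEXPTIME-complete for unbounded arity (Theorem 3.7). Matching bounds on rule length follow (Theorem 3.8). Section 4 compares related work, and Section 5 concludes.

## 2 Complete Brave Induction

### 2.1 Logical Framework

We treat clausal theories (CT) and answer set programming (ASP) together. In ASP a *rule* $r$ has the form

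$$head(r)\leftarrow body^+(r),\ not\ body^-(r).$$

Its three parts are finite sets of literals, and the head is read disjunctively. In CT a rule is a clause, so its parts consist of atoms and $body^-(r)=\emptyset$. A rule $r$ *subsumes* $r'$ if one substitution maps each part of $r$ into the corresponding part of $r'$.

The background knowledge $B$ is a finite set of function-free rules. The observation $O$ is a finite set of ground atoms in CT, and of ground literals in ASP. The language has the predicates and constants of $B$ and $O$, with one constant added if there is none. Variables range over the set $U$ of its constants. We write $Lit$ for the set of all ground atoms in CT, and of all ground literals in ASP, and put $L=|Lit|$.

A *hypothesis* is a finite set of rules of this language whose constants lie in a given set $K\subseteq U$. The choice $K=U$ gives the original setting, while $K=\emptyset$ asks for constant-free hypotheses.

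**Definition 2.1 (violation)** A *pair* is a tuple $(N,M)$ with $N\subseteq M\subseteq Lit$. It *violates* $r$ if, for some ground substitution $\theta$,

$$body^+(r)\theta\subseteq N,\qquad head(r)\theta\cap N=\emptyset,\qquad body^-(r)\theta\cap M=\emptyset.$$

The set of pairs violating $r$ is denoted by $V(r)$. A set $M$ *satisfies* $r$ if $(M,M)\notin V(r)$.

Such pairs underlie the SE-models of Turner (2003). By composing substitutions we obtain

$$V(r')\subseteq V(r)\quad\text{whenever } r \text{ subsumes } r'.\tag{2}$$

An *intended model* is a minimal model in CT, and a consistent answer set in ASP (Gelfond and Lifschitz 1991). The pair $(N,M)$ violates $r$ exactly when $N$ is not closed under the reduct of $r$ by $M$. Hence the following holds in both settings.

> $(*)$ $M$ is an intended model of a set $\Pi$ of rules iff $M$ is consistent, $M$ satisfies $\Pi$, and every $(N,M)$ with $N\subsetneq M$ violates a rule of $\Pi$.

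A hypothesis $H$ is a *brave solution* if some intended model of $B\cup H$ contains $O$. It is a *cautious solution* if there is an intended model and all intended models contain $O$. Every cautious solution is brave.

**Definition 2.2 (candidate, rival)** A *candidate* is a consistent set $M\supseteq O$ that satisfies $B$. A *rival* of $M$ is a pair $(N,M)$ with $N\subsetneq M$ that violates no rule of $B$.

**Proposition 2.1** *(characterization) $H$ is a brave solution iff there is a candidate $M$ such that $M$ satisfies $H$ and every rival of $M$ violates a rule of $H$.*

*Proof* Apply $(*)$ to $B\cup H$. □

### 2.2 Computation

Let $S$ be a nonempty set of pairs. For each function $f:S\to U$ we introduce a term $t_f$. It is the constant $c$ if $f$ has the single value $c$ and $c\in K$. Otherwise it is a new variable. For $z\in S$, let $\pi_z$ be the substitution that sends each $t_f$ to $f(z)$.

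**Definition 2.3 (canonical rule)** The rule $\rho(S)$ consists of the following literals $\ell$ over the terms $t_f$:

$$\begin{aligned}
head(\rho(S))&=\{\ell\mid \ell\pi_z\notin N\text{ for all }z=(N,M)\in S\},\\
body^+(\rho(S))&=\{\ell\mid \ell\pi_z\in N\text{ for all }z=(N,M)\in S\},\\
body^-(\rho(S))&=\{\ell\mid \ell\pi_z\notin M\text{ for all }z=(N,M)\in S\}.
\end{aligned}$$

In CT, $\ell$ ranges over atoms and the last part is omitted.

This is Plotkin's (1970) least generalization, applied to complete descriptions of the pairs in $S$.

**Lemma 2.2** *(canonical rules)*

1. *$S\subseteq V(\rho(S))$.*
2. *If $r$ has its constants in $K$ and $S\subseteq V(r)$, then $r$ subsumes $\rho(S)$.*
3. *$\rho(S)$ has at most $2L^{|S|}$ occurrences of literals.*

*Proof* (1) The pair $z$ violates $\rho(S)$ through $\pi_z$.

(2) Let $z\in S$ violate $r$ through $\theta_z$. For a variable $v$ of $r$, put $v\sigma=t_f$ where $f(z)=v\theta_z$. The constants of $r$ are among the terms $t_f$, and $\ell\sigma\pi_z=\ell\theta_z$ for every literal $\ell$ of $r$. So $\sigma$ maps each part of $r$ into the same part of $\rho(S)$.

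(3) A literal $\ell$ is determined by its $|S|$ projections $\ell\pi_z$, and it occurs in at most two parts. □

> **Procedure: CBRAIN**
>
> **Input:** $B$, $O$, $K$ and a number $k$.
> **Output:** hypotheses with at most $k$ rules.
>
> **Step 1:** Choose a candidate $M$ and compute its rivals.
> **Step 2:** Choose a partition of the rivals into nonempty blocks $S_1,\dots,S_j$ with $0\le j\le k$.
> **Step 3:** Compute $H=\{\rho(S_1),\dots,\rho(S_j)\}$.
> **Step 4:** Output $H$ if $M$ satisfies $H$. Continue until all choices have been tried.

**Theorem 2.3** *(soundness and completeness) For function-free input in CT or ASP, CBRAIN terminates and every output is a brave solution. For every brave solution $H$ with $|H|\le k$, it outputs some $H'$ with $|H'|\le|H|$ in which each rule is subsumed by a rule of $H$.*

*Proof* There are finitely many choices. Soundness follows from Lemma 2.2(1) and Proposition 2.1.

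Let $H$ be a brave solution, with $M$ as in Proposition 2.1. Assign each rival to one rule of $H$ that it violates. This partitions the rivals into at most $|H|$ nonempty blocks. If $S$ is the block of $r$, then $r$ subsumes $\rho(S)$ by Lemma 2.2(2). Since $M$ satisfies $r$, it satisfies $\rho(S)$ by (2). Thus this choice passes Step 4. □

A candidate has fewer than $2^L$ rivals. Running CBRAIN for $k=0,1,\dots,2^L$ therefore finds a solution with the fewest rules, or shows that there is no solution.

*Example 2.1* In Example 1.1, take $K=\emptyset$, $k=1$ and $M=B\cup O$. The rivals $z_0,z_1,z_2$ have first components $B$, $B\cup\{flu(a)\}$ and $B\cup\{cold(b)\}$. The body of their canonical clause consists of all eight atoms $patient(t_f)$. Its head contains $flu(t_f)$ when $f(z_1)=b$, and $cold(t_f)$ when $f(z_2)=a$. This clause and (1) subsume each other.

For $h:U\to U$, let $h^{-1}(M)$ be the set of ground literals whose image under $h$ lies in $M$.

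**Corollary 2.4** *(any number of rules) A brave solution exists iff some candidate $M$ has no rival $(h^{-1}(M),M)$ with $h$ fixing $K$ pointwise. This can be decided in NEXPTIME.*

*Proof* By Proposition 2.1, Lemma 2.2 and (2), a solution exists iff some candidate $M$ satisfies $\rho(\{z\})$ for each of its rivals $z=(N,M)$. Ground substitutions for this rule correspond to maps $h$ fixing $K$. The pair $(M,M)$ violates it through $h$ iff $h$ sends $N$ into $M$ and $Lit\setminus N$ outside $M$, that is, iff $N=h^{-1}(M)$. To decide the condition, guess $M$ and try every $h$. □

For $K=U$ the condition just says that a candidate exists. This is the criterion behind the NP bounds of Sakama and Inoue.

## 3 Computational Complexity

We study the following problem, for brave and for cautious solutions.

- **$k$-Existence:** Given $B$, $O$, $K$ and $k$, decide whether there is a solution with at most $k$ rules.

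The classes 2NEXPTIME and 3NEXPTIME are nondeterministic doubly and triply exponential time. Hardness refers to polynomial-time many-one reductions.

### 3.1 Upper Bounds

**Proposition 3.1** *(membership) In CT and ASP, brave and cautious $k$-Existence are in co3NEXPTIME, and in co2NEXPTIME for bounded arity, even if $k$ is written in binary. If a solution with at most $k$ rules exists, there is one whose rules have at most $2L^{3^L}$ occurrences of literals each.*

*Proof* There are $3^L$ pairs. By $(*)$, whether $H$ is a solution depends only on the set $Y=\bigcup_{r\in H}V(r)$. Call an arbitrary set $Y$ of pairs *successful* if the condition for being a solution holds when "violates a rule of $H$" is read as "belongs to $Y$". This can be tested by inspecting all pairs and all ground instances of $B$.

Call a nonempty set $S$ *closed* if $V(\rho(S))=S$. Let $r$ be a rule of a hypothesis with $S=V(r)\ne\emptyset$. Lemma 2.2 and (2) give $S\subseteq V(\rho(S))\subseteq V(r)$, so $S$ is closed and $\rho(S)$ may replace $r$. Rules with $V(r)=\emptyset$ may be deleted. With Lemma 2.2(3), this proves the length bound. After discarding redundant rules, it also shows that a solution with at most $k$ rules exists iff some family of at most $\min(k,3^L)$ closed sets has a successful union.

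That $S$ is not closed is certified by a pair outside $S$ and a substitution through which it violates $\rho(S)$. To verify that there is no solution, guess a collection of sets, each with such a certificate. Then check that every family of at most $\min(k,3^L)$ nonempty sets with a successful union has a member in the collection.

The number of sets, the number of families and the size of each canonical rule are $2^{2^{O(L)}}$, up to a polynomial factor. Grounding $B$ takes exponential time. Finally, $L$ is at most exponential in the input size, and polynomial for bounded arity. □

### 3.2 Encoding a Grid

A *tiling system* consists of a finite set $T$ of tiles, relations $R_h,R_v\subseteq T^2$, a tile $\alpha_0$ and a set $T_1\subseteq T$. For $m\ge1$ put

$$s=2^{2^m},\qquad G=\{0,\dots,s-1\}^2.$$

A *tiling* of $X\subseteq G$ is a map $\tau:X\to T$ that meets each of the following conditions whenever the points involved lie in $X$:

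$$\tau(0,0)=\alpha_0,\qquad \tau(s-1,s-1)\in T_1,$$

$$(\tau(x,y),\tau(x+1,y))\in R_h,\qquad (\tau(x,y),\tau(x,y+1))\in R_v.$$

**Fact 3.2** *Deciding whether $G$ has a tiling is 2NEXPTIME-hard if $m$ is given in unary. It is 3NEXPTIME-hard if $m=2^n-1$ and $n$ is given in unary.*

This is the standard simulation of machines by tiles (see van Emde Boas 1997), and it needs only $T_1=T$. One takes a nondeterministic one-tape machine that writes its input on a blank tape, runs forever after accepting, and has no move after rejecting. The rows of a tiling describe $s$ successive steps of a computation. Once $s$ exceeds the time bound, a tiling exists iff the input is accepted.

Given a tiling system, we construct a Horn theory with a model for each binary digit position of a number below $s$.

**Arithmetic.** We index the $2^m$ digits of a number $x<s$ by the strings $w=w_1\cdots w_m\in\{0,1\}^m$, with significance increasing in lexicographic order. We write $x[w]$ for the digit at $w$, and always put $w_0=0$. For $x<s-1$, let $low(x)$ be the index of its least significant zero.

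Let $cmp(w,u)\in\{lt,eq,gt\}$ be the result of comparing two strings of equal length lexicographically. It is computed from left to right by

$$\delta(eq,\beta,\kappa)=cmp(\beta,\kappa),\qquad \delta(q,\beta,\kappa)=q\quad(q\ne eq).$$

Define a partial function by $inc(lt,1)=0$, $inc(eq,0)=1$ and $inc(gt,a)=a$. For $u\in\{0,1\}^m$, binary addition gives:

> $(**)$ The value $inc(cmp(w,u),x[w])$ is defined for all $w$ iff $x<s-1$ and $u=low(x)$. In that case it equals $(x+1)[w]$.

**Language.** The constants are the tiles, three further symbols $\bot,0,1$, and 48 *cells* $\langle e,q,\beta,a,b\rangle$, where $q\in\{lt,eq,gt\}$ and $e,\beta,a,b\in\{0,1\}$. We call $\beta$ the *marker* of the cell.

There are unary predicates $first,last,bit_0,bit_1$ and binary predicates $hor,ver$. For bits $\kappa,e,\beta$ we also use atoms $step_{j,\kappa}(c,c')$ with $1\le j\le m$, and *selectors* $g^e_{j,\beta}$ with $0\le j\le m$. These are represented in one of two ways.

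- In the *ground encoding*, each $step_{j,\kappa}$ is a binary predicate and each selector is a nullary predicate.
- In the *compact encoding*, $m=2^n-1$. The two kinds of atoms abbreviate $step_\kappa(\bar\jmath,c,c')$ and $g^e_\beta(\bar\jmath)$, where $\bar\jmath\in\{0,1\}^n$ is $j$ in binary.

Atoms with a predicate $hor$, $ver$ or $step$ are called *edges*. The last two arguments of an edge are its *source* and *target*. Any earlier arguments form its *address*.

**Interpretations.** Let $F$ consist of the following ground atoms.

- (F1) The atoms $first(\alpha_0)$, $bit_0(0)$, $bit_1(1)$, and $last(\alpha)$ for $\alpha\in T_1$.
- (F2) The *tile edges*. These are $hor(\alpha,\alpha')$ for $(\alpha,\alpha')\in R_h$, $ver(\alpha,\alpha')$ for $(\alpha,\alpha')\in R_v$, and all step edges whose source and target are the same tile.
- (F3) All edges having $\bot$ as the source or in the address.

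Let $M$ be the set of all ground atoms outside $F$. Next define the sets below, in which $q,a,b,\kappa$ take all values for which the atom is defined:

$$\begin{aligned}
End^e={}&\{first(\langle e,eq,0,0,0\rangle),\ last(\langle e,eq,0,1,1\rangle)\},\\
Step^e_j(\beta,\beta')={}&\{step_{j,\kappa}(\langle e,q,\beta,a,b\rangle,\langle e,\delta(q,\beta',\kappa),\beta',a,b\rangle)\}\cup\{g^e_{j,\beta'}\},\\
Move^e(\beta)={}&\{hor(\langle e,q,\beta,a,b\rangle,\langle e,eq,0,inc(q,a),b\rangle)\}\\
&\cup\{ver(\langle e,q,\beta,a,b\rangle,\langle e,eq,0,a,inc(q,b)\rangle)\}.
\end{aligned}$$

Put $W=\{0,1\}\times\{0,1\}^m$. For $z=(e,w)\in W$, let

$$E_z=\{g^e_{0,0}\}\cup End^e\cup\bigcup_{j=1}^m Step^e_j(w_{j-1},w_j)\cup Move^e(w_m),\qquad N_z=M\setminus E_z.$$

Thus $E_z\subseteq M$, and the atoms false in $N_z$ are those of $F\cup E_z$.

**Background knowledge.** Put $O_0=\{g^0_{0,0},g^1_{0,0}\}$. The Horn theory $B$ has the following clauses, for all $e,\beta\in\{0,1\}$ and $1\le j\le m$:

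$$\begin{array}{lll}
\text{(B1)}&\leftarrow A&(A\in F),\\
\text{(B2)}&g^e_{0,0}\leftarrow A&(A\in End^e),\\
\text{(B3)}&g^e_{j-1,\beta}\leftarrow A_0\wedge A_1&(A_0\in Step^e_j(\beta,0),\ A_1\in Step^e_j(\beta,1)),\\
\text{(B4)}&g^e_{m,\beta}\leftarrow A&(A\in Move^e(\beta)),\\
\text{(B5)}&A\leftarrow O_0&(A\in M).
\end{array}$$

In the ground encoding, $B$ has size polynomial in $m+|T|$. In the compact encoding, three changes make its size polynomial in $n+|T|$.

- In (B1), unrestricted argument positions are filled with distinct variables.
- In (B3), the binary forms of $j-1$ and $j$ are $\bar v01\cdots1$ and $\bar v10\cdots0$. We write the clauses once for each length of $\bar v$, taking $\bar v$ to be a tuple of variables. This adds instances in which $\bar v$ is not a string of bits. Their heads lie outside $F$ and outside every $E_z$.
- We keep (B5) for $first,last,bit_0,bit_1,hor,ver$ and for step edges with address $0\cdots0$. Its other instances are replaced by the clauses $g^e_\beta(\bar v)\leftarrow O_0$ and, for each address position and each constant $c\ne\bot$,

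$$step_\kappa(\bar v,c,\bar v',v_1,v_2)\leftarrow O_0\wedge step_\kappa(\bar v,0,\bar v',v_1,v_2).$$

Whether a step edge belongs to $M$ depends on its address only through the presence of $\bot$. So in both encodings the clauses (B5) are true in $M$, contain $O_0$ in their bodies, and derive all of $M$ from $O_0$.

**Lemma 3.3** *(models of $B$) The sets $\emptyset$, $M$ and $N_z$ $(z\in W)$ are models of $B$. Every model other than $M$ is contained in some $N_z$.*

*Proof* Every clause has a nonempty body, so $\emptyset$ is a model. The set $M$ satisfies (B1) and (B5) and contains all heads of (B2)–(B4).

Let $z=(e,w)$. The set $N_z$ satisfies (B1), and it satisfies (B5) because $g^e_{0,0}\notin N_z$. If a head of (B2)–(B4) is false in $N_z$, it has the form $g^e_{j,w_j}$. The body then contains an atom of $E_z$ and is false too.

Now let $N\ne M$ be a model. By (B1), $N\subseteq M$. By (B5), $g^e_{0,0}\notin N$ for some $e$, and by (B2), $N$ is disjoint from $End^e$. Suppose that $w_{j-1}$ has been chosen with $g^e_{j-1,w_{j-1}}\notin N$. By (B3), there is a bit $w_j$ such that $N$ is disjoint from $Step^e_j(w_{j-1},w_j)$. In particular $g^e_{j,w_j}\notin N$, so the choice can be continued. Finally, by (B4), $N$ is disjoint from $Move^e(w_m)$. Hence $N\subseteq N_{(e,w)}$. □

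### 3.3 Lower Bounds

For $(x,y)\in G$ and $u\in\{0,1\}^j$ with $0\le j\le m$, the *cursor* $\gamma_{x,y,u}$ is the function on $W$ given by

$$\gamma_{x,y,u}(e,w)=\langle e,\ cmp(w_1\cdots w_j,u),\ w_j,\ x[w],\ y[w]\rangle.$$

No cursor is a constant function, because of its component $e$. A cursor determines its indices. The functions $w\mapsto w_j$ $(0\le j\le m)$ are pairwise distinct, so the markers determine $|u|$. The other components then determine $u$, $x$ and $y$. We write $\lambda$ for the empty string.

**Lemma 3.4** *(from untileability to a clause) If $G$ has no tiling, there is a constant-free positive clause $C_0$ such that $M$ is the only model of $B\wedge C_0$.*

*Proof* Take a variable $v_{x,y,u}$ for each cursor, and two more variables $b_0,b_1$. Let $C_0$ be the disjunction of the atoms

$$bit_0(b_0),\quad bit_1(b_1),\quad first(v_{0,0,\lambda}),\quad last(v_{s-1,s-1,\lambda}),$$

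$$\begin{array}{ll}
step_{|u|+1,\kappa}(v_{x,y,u},\,v_{x,y,u\kappa})&(|u|<m,\ \kappa\in\{0,1\}),\\
hor(v_{x,y,low(x)},\,v_{x+1,y,\lambda})&(x<s-1),\\
ver(v_{x,y,low(y)},\,v_{x,y+1,\lambda})&(y<s-1).
\end{array}$$

Addresses are written with $b_0,b_1$ in place of $0,1$.

Given $z\in W$, substitute $\beta$ for $b_\beta$ and $\gamma_{x,y,u}(z)$ for $v_{x,y,u}$. By the definition of $\delta$ and by $(**)$, every atom of $C_0$ falls into $F\cup E_z$. So $C_0$ is false in $N_z$ and in its subsets. By Lemma 3.3, it is false in every model of $B$ other than $M$.

Suppose that $C_0$ is also false in $M$, so that some $\theta$ maps all its atoms into $F$. Then $b_\beta\theta=\beta$, and no address contains $\bot$. Put $\tau(x,y)=v_{x,y,\lambda}\theta$. By (F1), $\tau(0,0)=\alpha_0$ and $\tau(s-1,s-1)\in T_1$.

An edge of $C_0\theta$ whose source is a tile must be a tile edge. Therefore, if $\tau(x,y)$ is a tile, induction on $|u|$ gives $v_{x,y,u}\theta=\tau(x,y)$ for all $u$. The $hor$ and $ver$ edges then show that the right and upper neighbours of $(x,y)$ carry compatible tiles. By induction on $x+y$, the map $\tau$ is a tiling of $G$. This is a contradiction. □

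The converse has to deal with every positive clause, including those with constants.

**Lemma 3.5** *(from a clause to untileability) Let $C$ be a positive clause with $\nu$ variables that is true in $M$ and false in every $N_z$. Then some set $X\subseteq G$ with $|X|\le\nu$ has no tiling.*

*Proof* For each $z\in W$, choose $\theta_z$ mapping all atoms of $C$ into $F\cup E_z$. Each term $t$ of $C$ defines a function $\hat t(z)=t\theta_z$. Let $X$ be the set of points $(x,y)$ such that some $\hat t$ is a cursor $\gamma_{x,y,u}$. Only variables can define cursors, so $|X|\le\nu$.

Suppose that $\tau$ is a tiling of $X$. Fix a linear order on $W$, and define $h(t)$ by the first case that applies.

- (a) If $\hat t$ has the single value $c$, then $h(t)=c$.
- (b) If $\hat t$ takes a tile as a value and never takes $\bot$, then $h(t)$ is its first tile value.
- (c) If $\hat t=\gamma_{x,y,u}$, then $h(t)=\tau(x,y)$.
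- (d) Otherwise $h(t)=\bot$.

By (a), $h$ fixes constants, so it is a ground substitution. Cases (a) and (b) agree when both apply. Moreover, $h(t)=\bot$ whenever $\hat t$ takes the value $\bot$. We show that $h$ maps every atom $A$ of $C$ into $F$, which contradicts the truth of $C$ in $M$.

*Selectors.* The atom $A$ cannot have a selector predicate. No atom with such a predicate and superscript $e$ lies in $F\cup E_{(1-e,w)}$.

*Unary atoms.* If $A=bit_\beta(t)$, then $\hat t$ has the single value $\beta$, and (a) applies. Let $A$ be $first(t)$ or $last(t)$, so that $\hat t$ never takes $\bot$. If it takes a tile as a value, then $h(A)$ is one of the atoms $A\theta_z$ in (F1). Otherwise $\hat t$ is $\gamma_{0,0,\lambda}$ or $\gamma_{s-1,s-1,\lambda}$, respectively. The corner conditions on $\tau$ then give $h(A)\in F$.

*Edges.* Let $A$ have source $t$ and target $t'$. If $h$ sends $t$ or an address term to $\bot$, then $h(A)$ is in (F3). Assume that it does not. Then none of these terms ever takes the value $\bot$, so each $A\theta_z$ is a tile edge or belongs to $E_z$.

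Suppose first that some $A\theta_z$ is a tile edge, and take the first such $z$. Both $\hat t$ and $\hat t'$ take tiles at the indices giving tile edges, and cells at all other indices. Hence $h(t)=\hat t(z)$ and $h(t')=\hat t'(z)$. Tile edges may have any address, so $h(A)$ is a tile edge.

It remains to treat the case where $A\theta_z\in E_z$ for all $z$. Here $\hat t(e,w)$ is a cell with first component $e$, so neither (a) nor (b) applies to $t$. As $h(t)\ne\bot$, we have $\hat t=\gamma_{x,y,u}$ for some $x,y,u$. Each address term takes values in $\{0,1\}$ and is not sent to $\bot$, so it has a single value. There are three possibilities.

- Let $A$ be a step edge. Then all $A\theta_z$ have the same indices $j,\kappa$. Comparing source markers gives $w_{|u|}=w_{j-1}$ for all $w$, so $|u|=j-1$. The definition of $Step$ yields $\hat t'=\gamma_{x,y,u\kappa}$. Thus $h(t)=h(t')=\tau(x,y)$.
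- Let $A$ be a $hor$ edge. Comparing source markers gives $|u|=m$, and $inc(cmp(w,u),x[w])$ is defined for all $w$. By $(**)$, $x<s-1$ and $\hat t'=\gamma_{x+1,y,\lambda}$. Both points lie in $X$, so $(h(t),h(t'))\in R_h$.
- Let $A$ be a $ver$ edge. The same argument applied to $y$ gives $(h(t),h(t'))\in R_v$.

In each case $h(A)$ is a tile edge. □

Now fix $k\ge1$. Add a set $P=\{p_1,\dots,p_{k-1}\}$ of new nullary atoms, and put $O=O_0\cup P$. The sets $M$ and $N_z$ keep their meaning. For ASP, read $B$ as a program and add the constraints $\leftarrow\neg A$ for all ground atoms $A$. In the compact encoding these are written with variables, one for each predicate. Then no set satisfying $B$ contains a negative literal.

**Lemma 3.6** *(reduction) The following hold in CT and ASP, for every $K$.*

1. *If $G$ has no tiling, there is a constant-free cautious solution with $k$ rules.*
2. *Every brave solution with at most $k$ rules contains a rule with at least $|X|$ variables, for some $X\subseteq G$ that has no tiling.*

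*Proof* (1) By Lemma 3.4, $M^*=M\cup P$ is the only set satisfying $B\cup\{C_0\}\cup P$. These rules contain no default negation, so $M^*$ is their only intended model. It contains $O$.

(2) By Lemma 3.3, $M^*$ is the only candidate. Let $H$ be a brave solution with $|H|\le k$. By Proposition 2.1, $M^*$ satisfies $H$ and each of its rivals violates a rule of $H$.

The rival $(M^*\setminus\{p_i\},M^*)$ violates some $r_i\in H$. Since $M^*$ satisfies $r_i$, the head of $r_i$ contains $p_i$. So $r_i$ is violated by no pair whose first component contains $p_i$. The rules $r_1,\dots,r_{k-1}$ are therefore distinct, and none is violated by the rivals $(P,M^*)$ and $(N_z\cup P,M^*)$. All these rivals must violate the one remaining rule $r$.

As $(P,M^*)$ violates $r$, we have $body^+(r)\subseteq P$, and no $p_i$ occurs elsewhere in $r$. Let $C$ be the disjunction of the positive literals in $head(r)\cup body^-(r)$. It is false in each $N_z$, since $(N_z\cup P,M^*)$ violates $r$ and $N_z\subseteq M^*$. If it were false in $M$, then $(M^*,M^*)$ would violate $r$, because $M^*$ contains $P$ and no negative literal. Hence Lemma 3.5 applies to $C$. □

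**Theorem 3.7** *(complexity of $k$-Existence) For function-free CT and ASP, brave and cautious $k$-Existence are*

1. *co2NEXPTIME-complete if arities are at most $a$, for every fixed $a\ge2$;*
2. *co3NEXPTIME-complete if arities are unbounded.*

*Hardness holds for every fixed $k\ge1$, both for $K=\emptyset$ and for $K=U$. It holds for $B$ Horn in CT, and for $B$ without disjunction and default negation in ASP. In case 1, $B$ can also be taken ground.*

*Proof* Membership is Proposition 3.1. If $G$ has no tiling, Lemma 3.6(1) gives a cautious, and hence brave, solution with $k$ rules. If $G$ has a tiling, so does each of its subsets. Lemma 3.6(2) then excludes brave, and hence cautious, solutions with at most $k$ rules. Both encodings are computable in polynomial time. By Fact 3.2, the ground encoding proves case 1 and the compact encoding proves case 2. □

**Theorem 3.8** *(length of solutions) Fix $k\ge1$, and consider brave or cautious solutions with at most $k$ rules in function-free CT or ASP. If one exists, there is one of triply exponential size, and of doubly exponential size for bounded arity.*

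*Conversely, for each $n\ge1$ there are instances of size polynomial in $n$ that have such a solution, and in which every such solution contains a rule with at least*

1. *$2^{2^n}$ variables, where $B$ is ground and arities are at most two;*
2. *$2^{2^{2^n}}$ variables, where arities are unbounded.*

*Proof* The upper bounds are in Proposition 3.1. For the lower bounds, let $T=\{\alpha_0,\alpha_1\}$ and $T_1=\{\alpha_1\}$, and let $R_h$ and $R_v$ be equality. Then $G$ has no tiling, so a solution exists by Lemma 3.6(1).

A set of fewer than $s$ points misses some column. It is tiled by placing $\alpha_0$ to the left of that column and $\alpha_1$ to the right. By Lemma 3.6(2), every solution with at most $k$ rules has a rule with at least $s$ variables. Take $m=n$ in the ground encoding and $m=2^{n+1}-1$ in the compact one. □

### 3.4 Easier Cases

The reduction uses binary predicates and disjunctive heads in hypotheses. The next two results show that both are needed.

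**Proposition 3.9** *(monadic languages) If arities are at most one and $k\ge0$ is part of the input in unary, brave $k$-Existence is $\Sigma_2^P$-complete in CT and ASP. Rules of polynomial length suffice.*

*Proof* Split a rule into subrules, one for its ground literals and one for the literals of each variable. A pair violates the rule iff it violates every subrule. So violation can be tested in polynomial time.

If a candidate satisfies a rule, it satisfies one of these subrules, which may replace the rule in Proposition 2.1. Each subrule has polynomial length. We can therefore guess $M$ and $H$, and check the condition on rivals in coNP. For $k=0$ the problem includes deciding whether an atom belongs to some minimal model of a propositional disjunctive program without negation. This is $\Sigma_2^P$-hard (Eiter and Gottlob 1995). □

**Proposition 3.10** *(definite hypotheses) In CT, suppose that $B$ is Horn and hypotheses must consist of definite clauses. Then $k$-Existence is in co2NEXPTIME, and in coNEXPTIME for bounded arity.*

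*Proof* Brave and cautious solutions coincide here. A *schedule* consists of a candidate $M$, an enumeration $A_1,\dots,A_l$ of $M$, and at most $k$ disjoint nonempty blocks of indices. The atoms of a block must share their predicate. For $i$ outside the blocks, $A_i$ must follow from $N_i=\{A_1,\dots,A_{i-1}\}$ by one ground instance of a clause of $B$.

For a block $I$, form the definite clause whose body is that of $\rho(\{(N_i,M)\mid i\in I\})$ and whose head has the projections $A_i$ $(i\in I)$. If $M$ satisfies these clauses, it is the least model of their union with $B$, so they form a solution.

Conversely, given a solution $H$, derive the least model $M$ of $B\cup H$ one atom at a time. Group the steps that use $H$ according to the clause used. As in Lemma 2.2(2), each such clause subsumes the clause of its block, so $M$ satisfies the latter.

There are $2^{O(L^2)}$ schedules, and each clause has at most $L^L+1$ atoms. One falsifying substitution for each schedule certifies that no solution exists. □

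By the nondeterministic time hierarchy theorem, these classes are strictly smaller than the corresponding classes in Theorem 3.7. Table 1 collects the completeness results.

**Table 1** Solutions with at most $k$ rules in function-free CT and ASP

| Arity | Induction | $k$-Existence is complete for | Worst-case rule length needed |
|---|---|---|---|
| at most 1, with $k$ input in unary | brave | $\Sigma_2^P$ | polynomial |
| at most $a$, for fixed $a\ge2$ | brave, cautious | co2NEXPTIME | doubly exponential |
| unbounded | brave, cautious | co3NEXPTIME | triply exponential |

## 4 Discussion

### 4.1 Complete Induction Procedures

CF-induction (Inoue 2004) is complete for explanatory induction in full clausal theories, but it is not a decision procedure for the number of clauses. ILASP (Law *et al.* 2014) finds optimal solutions within a finite hypothesis space. Hu *et al.* (2025) compute minimal solutions for propositional possibilistic normal programs. Gottlob *et al.* (1999) obtain $\Sigma_2^P$-completeness for learning a function-free Horn clause of bounded length.

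Theorem 2.3 covers first-order disjunctive rules with no bound on their length. Theorem 3.8 shows that a length bound which preserves the minimum number of rules must in general be triply exponential.

### 4.2 Products and Fitting Problems

Lemma 2.2 adapts the familiar correspondence between least generalizations (Plotkin 1970) and direct products. Khardon (1999) combines counterexample interpretations in a related way to learn function-free Horn expressions.

Willard (2010) and ten Cate and Dalmau (2015) prove that the existence of a homomorphism from a product of listed structures is NEXPTIME-complete. Our reduction builds on the proof of ten Cate and Dalmau. From it we take the use of factors as binary digits of grid coordinates, and the splitting of the successor relation at the least significant zero.

Their proof has separate relations for each digit position, which is impossible with our $2^m$ positions. Here the cursors construct a digit position one bit at a time, and the markers enforce the order of these steps. The factors themselves arise as models of a small Horn theory.

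Hosemann *et al.* (2025) use products to fit dependencies to listed structures. For a single dependency with existential quantifiers, they prove coNEXPTIME-hardness and a co3NEXPTIME upper bound. Our results concern a different problem and do not close that gap. Barceló *et al.* (2026) prove co2NEXPTIME-completeness for fitting conjunctive queries under bag semantics with multiplicities written in binary. Their products also have exponentially many factors, which are repeated copies of the input structures.

### 4.3 Further Issues

The framework of Sakama and Inoue allows function symbols, and ours does not. Some such restriction is necessary for a terminating complete procedure. If $p$ is a new nullary atom, $O=\{p\}$ has a one-clause solution under a clausal theory $B$ iff $B$ is consistent. With function symbols this is undecidable.

We have not treated invented predicates or cardinality constraints, either of which may reduce the number of rules needed. CBRAIN is also not meant as a practical system: by Theorem 3.8, any procedure that minimizes the number of rules must sometimes write a triply exponential output.

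## 5 Conclusion

Over function-free languages without predicate invention, brave induction has a sound and complete procedure that minimizes the number of rules. Deciding whether $k\ge1$ rules suffice is co2NEXPTIME-complete for every arity bound of at least two, and co3NEXPTIME-complete for unbounded arity. The bounds are the same for clausal theories and answer set programs, and for brave and cautious induction. They are already reached when one disjunctive clause is sought under Horn background knowledge. The complexity of approximating the minimum number of rules remains open.

## References

Barceló, P., Lanzinger, M. and Romero, M. (2026). Fitting conjunctive queries under bag semantics. arXiv:2612.30514.

ten Cate, B. and Dalmau, V. (2015). The product homomorphism problem and applications. In: *Proceedings of the 18th International Conference on Database Theory* (pp. 161–176). See also arXiv:1212.3534.

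Eiter, T. and Gottlob, G. (1995). On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence*, 15, 289–323.

van Emde Boas, P. (1997). The convenience of tilings. In: A. Sorbi (Ed.), *Complexity, Logic, and Recursion Theory* (pp. 331–363), Marcel Dekker.

Gelfond, M. and Lifschitz, V. (1991). Classical negation in logic programs and disjunctive databases. *New Generation Computing*, 9, 365–385.

Gottlob, G., Leone, N. and Scarcello, F. (1999). On the complexity of some inductive logic programming problems. *New Generation Computing*, 17, 53–75.

Hosemann, S., Jung, J. C., Lutz, C. and Rudolph, S. (2025). Fitting ontologies and constraints to relational structures. arXiv:2508.13176.

Hu, H., Wang, Y., Huang, Y. and Wang, K. (2025). Inductive learning for possibilistic logic programs under stable models. arXiv:2510.07069.

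Inoue, K. (2004). Induction as consequence finding. *Machine Learning*, 55, 109–135.

Khardon, R. (1999). Learning function-free Horn expressions. *Machine Learning*, 37, 241–275.

Law, M., Russo, A. and Broda, K. (2014). Inductive learning of answer set programs. In: *Proceedings of the 14th European Conference on Logics in Artificial Intelligence* (pp. 311–325), Springer.

Law, M., Russo, A. and Broda, K. (2018). The complexity and generality of learning answer set programs. *Artificial Intelligence*, 259, 110–146.

Plotkin, G. D. (1970). A note on inductive generalization. In: *Machine Intelligence*, vol. 5 (pp. 153–163), Edinburgh University Press.

Sakama, C. and Inoue, K. (2009). Brave induction: a logical framework for learning from incomplete information. *Machine Learning*, 76, 3–35.

Turner, H. (2003). Strong equivalence made easy: nested expressions and weight constraints. *Theory and Practice of Logic Programming*, 3, 609–622.

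Willard, R. (2010). Testing expressibility is hard. In: *Principles and Practice of Constraint Programming*, Lecture Notes in Computer Science, 6308, 9–23, Springer.
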